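# Calling the Borda Winner with a Coin: The Randomized Competitive Ratio of Next-Best Elicitation Is Θ(log log m)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to determine the Borda winners among $m$ alternatives when each query reveals one voter's next favorite alternative. An algorithm is compared with the shortest certificate for the instance, in the worst case over electorates of all sizes. Shah and Yu gave a deterministic $O(\sqrt m)$-competitive algorithm and a lower bound of $3$, and asked whether a constant ratio is possible. We show that the optimal randomized competitive ratio is $\Theta(\log\log m)$. Our algorithm always certifies the full winner set, and on every fixed instance its expected number of queries is $O(\log\log m)$ times the optimum. The matching lower bound holds even for algorithms that only have to name a winner with probability $2/3$. Hence no deterministic or randomized algorithm is constant-competitive. For concave scoring rules with normalized top gap $\gamma>0$, the same randomized algorithm has ratio $O\big(\frac{\log\log m}{m\gamma}\big)$.

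## 1 Introduction

When a group chooses among many alternatives, complete rankings are expensive to collect and often unnecessary. One can instead ask voters to reveal their rankings from the top, one alternative at a time, until the outcome is settled. Some profiles are settled by a few answers, while others must be read almost in full. It is therefore natural to compare an algorithm with the fewest answers that would have settled the profile at hand.

Shah and Yu [SY26] introduced this *competitive ratio* for voting rules. They showed that it is $2$ for plurality and linear in the number $m$ of alternatives for Condorcet-consistent rules. Borda count proved harder to place. Their main upper bound is $O(\sqrt m)$, and their lower bound is $3$. Both concern deterministic algorithms.

Randomness offers a new tool. An algorithm can read deeply into a few random ballots and learn which alternatives will be easy to eliminate. Sampling alone cannot certify an exact winner, however, since the election may turn on a single point. We ask:

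> *Can the Borda winners be elicited with a constant competitive ratio? If not, how close can a randomized algorithm come?*

### 1.1 Our Results

In Section 3, we rewrite elicitation as a covering problem. We show that this problem is cheap to finish once every remaining constraint can be satisfied with room to spare.

In Section 4, we first prove that every algorithm for Borda count has competitive ratio $\Omega(\log\log m)$, even if it is randomized and may err with probability $1/3$ (Theorem 1). This answers the open question of [SY26] in the negative.

We then give a randomized algorithm that never errs and has competitive ratio $O(\log\log m)$ in expectation (Theorem 2 and Corollary 1). The algorithm applies to every strictly decreasing scoring vector, with an extra factor that measures how uneven the score gaps are. For concave rules with top gap $\gamma>0$, this factor is $\kappa=1/((m-1)\gamma)$. We obtain a randomized ratio of $O(\kappa\log\log m)$ for any number $n$ of voters. The deterministic bound of [SY26], stated for $n\ge m$, is $O(\kappa^{4/3}m^{2/3})$.

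Complete proofs of both theorems are in the appendix.

### 1.2 Related Work

**Competitive elicitation.** Hosseini, Menon, Shah, and Sikdar [HMSS21] introduced competitive analysis of next-best queries for one-sided matching. The closest work to ours is [SY26]. We use its model, its extremal completion of a certificate (in Lemma 1), and its idea of working through dyadic scales. Fagin, Lotem, and Naor [FLN03] study instance-optimal aggregation of sorted lists, with ratios that depend on the number of lists. Bhattacharyya and Dey [BD15] sample ballots to predict a winner under a margin assumption. We assume no margin.

**Covering.** Megow and Schlöter [MS22] treat a different minimum-sum selection problem, with stochastic inputs, as a covering program whose coefficients and right-hand sides are unknown. Section 3 takes the same viewpoint. Our exponential weights are standard in fractional covering [PST95], and the proof of Lemma 2 follows the pattern of the continuous greedy analysis [CCPV11].

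**Lower-bound tools.** We use a hard distribution in the manner of Yao [Yao77]. Lemma 3 is a hierarchical version of the familiar set systems with small pairwise intersections [NW94]. Lemma 4 adapts the inclusion–exclusion measure of Shearer [She85]. Indistinguishable profiles also underlie the lower bounds of Halpern, Hossain, and Tucker-Foltz [HHT24] for a different type of query.

## 2 Model

Write $[k]=\{1,\dots,k\}$ and $t^+=\max\{t,0\}$. For nonnegative vectors, $|x|$ is the sum of the coordinates and $x\vee x'$ is the coordinatewise maximum.

**Instances and scoring rules.** An instance $I$ has voters $V=[n]$, a set $A$ of $m\ge3$ alternatives, and a strict ranking for each voter. Voter $i$ ranks $a$ in position $\pi_i(a)$. Given a scoring vector $s_1>\dots>s_m$, the winners maximize $\sum_i s_{\pi_i(a)}$. Define
$$\sigma=\min_{1\le j<m}(s_j-s_{j+1}),\qquad \kappa=\max_{1\le j<m}\frac{s_1-s_{j+1}}{j\sigma}\ \ge 1 .$$
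Borda count has $s_j=m-j$ and $\kappa=1$. A rule is *concave* if its gaps $s_j-s_{j+1}$ are nondecreasing, and its *top gap* is $\gamma=(s_1-s_2)/(s_1-s_m)$. For a concave rule with $\gamma>0$, we have $\sigma=s_1-s_2$ and the maximum above is attained at $j=m-1$. Thus $\kappa=1/((m-1)\gamma)$.

**Queries and certificates.** A *next-best query* to a voter reveals her highest-ranked alternative not yet revealed. A collection of prefixes is a *certificate* if all instances consistent with it have the same winner set. The smallest total length of a certificate for $I$ is $\mathrm{OPT}(I)$.

**Competitive ratio.** An *elicitation algorithm* $\mathcal A$ chooses each query from the earlier answers and its own coins, and stops only when it holds a certificate. Its competitive ratio is
$$\mathrm{CR}(\mathcal A)=\sup_I\frac{\mathbb E[\text{number of queries of }\mathcal A\text{ on }I]}{\mathrm{OPT}(I)} .$$
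The supremum is over all instances with $m$ alternatives and any number of voters. The instance is fixed before the coins are tossed. For deterministic algorithms, this is the definition of [SY26].

## 3 Warm Up: Covering with Room to Spare

Set $\phi(j)=1+(s_1-s_j)/\sigma$, so that
$$j\le\phi(j)\le1+\kappa(j-1).$$
We call the numbers $\phi(j)$ *breakpoints*. Let $p_i(a)=\phi(\pi_i(a))$, which for Borda is simply the rank. The winners minimize $R(a)=\sum_i p_i(a)$. Let $T$ be this minimum.

We describe the state of an algorithm by a vector $x\in\mathbb R_{\ge0}^n$. In state $x$, voter $i$ has revealed the alternatives with $p_i(a)\le x_i$. This takes at most $|x|$ queries, so we measure *cost* by the increase in $|x|$. The algorithm knows the set
$$S_i(t)=\{a:p_i(a)>t\}$$
for every $t\le x_i$. It therefore knows the *coverage* of each alternative,
$$F_a(x)=\sum_i\min\{p_i(a),x_i\}=\sum_i\int_0^{x_i}\mathbf 1[a\in S_i(t)]\,dt .$$
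Each $F_a$ is nondecreasing, concave, and at most $R(a)$. Call $x$ *complete* if $F_a(x)\ge T$ for all $a$.

**Lemma 1.**

1. *A state $x$ is complete if and only if some minimizer of $F_a(x)$ has been revealed by every voter. In that case, the revealed prefixes form a certificate.*
2. *There is a complete $x^*$ with $T\le|x^*|\le4\kappa\,\mathrm{OPT}$.*

*Proof.* In every consistent instance, $R(a)\ge F_a(x)$, with equality exactly when every voter has revealed $a$. If $x$ is complete, a winner has coverage $T$, so it is a minimizer revealed by everyone. Conversely, suppose such a minimizer exists. Then $x$ is complete, and in every consistent instance the winners are exactly the minimizers revealed by everyone.

For part 2, let $d_i\le m-1$ be the prefix lengths of an optimal certificate, and put $x_i^\circ=\phi(d_i+1)$. Fix a winner $w$ and any $a\ne w$. Complete each ballot by placing $a$ as high as possible and $w$ as low as possible. The total of $a$ becomes $F_a(x^\circ)$, and that of $w$ is at least $T$. Since $w$ still wins,
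$$T\le F_a(x^\circ)\le|x^\circ|\le n+\kappa\,\mathrm{OPT}.$$
Moreover, $n\le2\,\mathrm{OPT}$. Otherwise more than half of the completed ballots would have $a$ first and $w$ last, and $w$ would lose.

The vector with entries $x_i^*=\max\{x_i^\circ,p_i(w)\}$ is complete. Both arguments of the maximum are at least $1$, so
$$|x^*|\le|x^\circ|+T-n\le n+2\kappa\,\mathrm{OPT}\le4\kappa\,\mathrm{OPT}.\qquad\blacksquare$$

Fix such an $x^*$ for the analysis. Suppose that some vector $z$ would supply twice the coverage that each alternative still lacks. The next lemma shows that the cost of finishing depends only logarithmically on the cost of $z$.

**Lemma 2.** *Suppose an algorithm is in state $x^1$ and knows numbers $B\ge|x^*|$, $\Gamma\ge1$, and $\Lambda\in[T-B/m,T]$. Suppose some $z\ge x^1$, not necessarily known, satisfies*
$$|z-x^1|\le\Gamma B\qquad\text{and}\qquad F_a(x^1)+F_a(z)\ge2\Lambda\ \text{ for all }a .$$
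*Then a deterministic procedure, Finish, reaches a complete state at cost at most $2B\ln(\Gamma+1)+3B$.*

*Proof.* Put $b_a=(\Lambda-F_a(x^1))^+$ and set the targets $\bar F_a=F_a(x^1)+(1+1/\Gamma)b_a$. While $\min_aF_a(x)<\Lambda$, Finish solves the linear program
$$\min\Big\{|v| : v\ge0,\ \sum_{i:\,a\in S_i(x_i)}v_i\ge\bar F_a-F_a(x)\ \text{ for all }a\Big\}.$$
It then moves to $x+\eta v$, where $\eta\le1$ is the largest step for which no coordinate passes its next breakpoint. Every step reaches a breakpoint or ends the loop.

Relative to $x^1$, the vector $x^1\vee x^*$ adds at least $b_a$ to the coverage of $a$, and $z$ adds at least $2b_a$. By concavity,
$$\bar z=(1-1/\Gamma)(x^1\vee x^*)+z/\Gamma$$
meets all the targets. Also $|\bar z-x^1|\le2B$. At every $x\ge x^1$, the vector $(\bar z-x)^+$ is therefore feasible, and the program has value at most $2B$.

A step multiplies each $(\bar F_a-F_a(x))^+$ by at most $1-\eta\le e^{-\eta}$. Once the step lengths sum to $\ln(\Gamma+1)$, we have $\bar F_a-F_a(x)\le b_a/\Gamma$, and hence $F_a(x)\ge\Lambda$. So the loop costs at most $2B(\ln(\Gamma+1)+1)$.

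Finally, for each $a$ in turn, Finish advances voters who have not revealed $a$, until $F_a$ has grown by $B/m$ or everyone has revealed $a$. This costs at most $B$ in total and leaves every coverage at least $T$. $\blacksquare$

## 4 Borda Count (and Other Strictly Decreasing Scoring Rules)

We begin by ruling out a constant ratio.

**Theorem 1.** *Consider any randomized algorithm that makes next-best queries and, on every instance with $m$ alternatives, names a Borda winner with probability at least $2/3$. On some instance $I$, its expected number of queries is $\Omega(\log\log m)\cdot\mathrm{OPT}(I)$. In particular, every deterministic or randomized elicitation algorithm for Borda count has competitive ratio $\Omega(\log\log m)$.*

*Proof sketch.* We hide a chain of voter sets of sizes $n,n/2,\dots,n/2^J$. Measure depth in long stretches of positions. The certificate reads the smallest set to depth $O(2^J)$ and costs $O(n)$ overall. An algorithm is forced, for each $j$, to read $\Omega(n/2^j)$ voters to depth $2^j$, so it pays $\Omega(Jn)$.

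The difficulty is to keep the algorithm from learning the chain by sampling. We surround the winner with $2^{2^{O(J)}}$ decoys that imitate it on some ballots. Their multiplicities are chosen by inclusion–exclusion, so that a sparse sample almost never reveals anything about the next set in the chain. Appendix A gives the complete proof. $\square$

### 4.1 A Matching Randomized Algorithm

By Lemma 2, it suffices to create room to spare with $\Gamma$ polylogarithmic in $m$. Our algorithm, ScreenAndSweep, keeps a *credit* $h_a$ for each alternative. It aims to maintain
$$F_a(x)+F_a(z)\ge2h_a ,$$
where $z$ is a vector that it never queries in full. An alternative earns credit when its coverage grows. It also earns credit when a random sample shows that more coverage is available.

Let $\ell=\lceil\log_2m\rceil+6$, $q=\ell^{-3}$, and $\Gamma=2^{14}\ell^3$. The following procedure works with a guess $B$ for $|x^*|$.

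> **Algorithm 1: Trial$(B)$**
>
> Set $x=0$, $h=0$, and $\tau=1/(8B)$. For each *scale* $\rho=B/2,B/4,\dots,B/4^{\ell}$, set $\delta=\rho/(3\ell^4)$ and repeat the following *round* until a round stalls.
>
> 1. **Weights.** Replace each $h_a$ by $\max\{h_a,F_a(x)\}$. Set $x^0=x$, $K=A$, and
> $$y_a=\frac{e^{-h_a/\rho}}{\sum_be^{-h_b/\rho}},\qquad r_a=h_a-F_a(x^0)+\rho .$$
> The *gain* of $a$ is $F_a(x)-F_a(x^0)$. For $S\subseteq A$, write
> $$y(S)=\sum_{a\in S}y_a,\qquad u_S(i,t)=\sum_{a\in S\cap S_i(t)}y_a/r_a .$$
> 2. **Screen.** For $i=1,\dots,n$, do the following. With probability $q$, advance $x_i$ as long as $x_i<\delta$ and $u_K(i,x_i)\ge\tau$. Then delete from $K$ every $a$ with gain at least $5qr_a$.
> 3. **Greedy.** Now and after each step, delete from $K$ every $a$ with gain at least $2\rho$. Take steps while $y(K)>1/2$ and the cost $c$ of this part is below $B/\ell^2$. A step chooses $i$ maximizing $y(K\cap S_i(x_i))$. It advances $x_i$ until the next breakpoint, or until a member of $K$ has gain $2\rho$, or until $c=B/\ell^2$. If $y(K)>1/2$ at the end, the round *stalls* and ends here.
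> 4. **Sweep.** If $c>0$, let $K'$ be the value of $K$ at the start of the last greedy step. Draw $\alpha$ uniformly from $(0,1]$. Advance every $x_i$ as long as $x_i<\delta$ and $u_{K'}(i,x_i)\ge\max\{\tau,2\alpha/c\}$.
> 5. **Credit.** Add $\rho$ to $h_a$ for every $a\notin K$.
>
> After the last scale, run Finish with $B$, $\Gamma$, and $\Lambda=\min_ah_a$.

ScreenAndSweep runs Trial$(B)$ for $B=1,2,4,\dots$ with fresh coins, reusing stored answers, until a trial ends in a complete state. It abandons a trial in any of three cases:

- a scale completes $67\ell^2$ rounds without a stall;
- a linear program in Finish is infeasible;
- $|x|$ is about to exceed $CB\ln\ell$, where $C$ is an absolute constant fixed in Appendix B.

Once $B\ge nm$, it reads the whole profile instead of running a trial.

**Theorem 2.** *For every strictly decreasing scoring vector, ScreenAndSweep always certifies the full winner set. On every instance $I$, its expected number of queries is $O(\kappa\log\log m)\cdot\mathrm{OPT}(I)$.*

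*Proof sketch.* Suppose $B\ge|x^*|$. There are $O(\ell^3)$ rounds, and each screen costs $O(B/\ell^3)$. The main task is to pay for the greedy steps.

The alternatives that survive a screen have little coverage available at depths below $\delta$. If $x^*$ covers them at those depths, it must use a constant fraction of what is available. The sweep then makes progress on $x^*$ proportional to the greedy cost, in expectation, and such progress totals at most $B$.

Otherwise, $x^*$ covers them through voters with $x_i^*>\delta$, and we charge the greedy cost to these voters. Each is charged significantly at only $O(\log\ell)$ scales. Lemma 2 adds another $O(B\log\ell)$. Appendix B gives the complete proof. $\square$

**Corollary 1.** *The optimal randomized competitive ratio for Borda count is $\Theta(\log\log m)$. For a concave scoring rule with top gap $\gamma>0$, it is $O\big(\frac{\log\log m}{m\gamma}\big)$.*

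*Proof.* Combine Theorems 1 and 2 with the values of $\kappa$ from Section 2. $\blacksquare$

For Borda count, one can alternate queries between ScreenAndSweep and the deterministic $O(\sqrt m)$-competitive algorithm of [SY26, Theorem 6], stopping when either does. The combined algorithm has ratio $O(\log\log m)$ in expectation and $O(\sqrt m)$ for every outcome of the coins.

> **Open Question:** For which scoring vectors is the factor $\kappa$ in Theorem 2 necessary?

## 5 Discussion

**The role of randomness.** Theorem 1 applies to deterministic algorithms, but our upper bound needs coins and an instance fixed in advance. We do not determine the optimal deterministic ratio.

**Constants.** Both bounds are asymptotic, and we have not optimized their constants. In particular, Theorem 1 improves on the lower bound of $3$ only for extremely large $m$.

**Other scoring rules.** Theorem 2 does not cover rules with a zero gap, and it is uninformative when $\kappa$ is at least of order $m$. The harmonic rule is of the latter kind and needs a different treatment.

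## References

[BD15] A. Bhattacharyya and P. Dey. Sample complexity for winner prediction in elections. arXiv:1502.04354, 2015.

[CCPV11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40(6), 2011.

[FLN03] R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences* 66(4), 2003.

[HHT24] D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

[HMSS21] H. Hosseini, V. Menon, N. Shah, and S. Sikdar. Necessarily optimal one-sided matchings. *AAAI*, 2021.

[MS22] N. Megow and J. Schlöter. Set selection under explorable stochastic uncertainty via covering techniques. arXiv:2211.01097, 2022.

[NW94] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences* 49(2), 1994.

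[PST95] S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20(2), 1995.

[She85] J. B. Shearer. On a problem of Spencer. *Combinatorica* 5(3), 1985.

[SY26] N. Shah and Z. Yu. The art of calling the winner by asking just enough questions: Competitive preference elicitation with next-best queries. arXiv:2608.29087, 2026. A preliminary version appeared at *UAI* 2026.

[Yao77] A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

# Appendix

## A Proof of the Lower Bound

Notation in this appendix is local. Assume $m$ is large enough that $J=\lfloor\frac15\log_2\log_2m\rfloor\ge11$.

### A.1 Two Combinatorial Lemmas

Let $\nu=4^J$ and $G=[\nu]\times\{0,1\}^J$. Consider the rooted tree of depth $J$ in which every internal node has $8^J$ children. We will attach a set $G_v\subseteq G$ to each node $v$. A set $X\subseteq G$ *hits* $v$ if it contains at least half of $G_\omega$ for some leaf $\omega$ in the subtree of $v$.

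**Lemma 3.** *The sets can be chosen so that:*

1. *each node's set is contained in its parent's, and $|G_v|=8^J/2^j$ at depth $j$;*
2. *if $v$ is internal and $|X|\le|G_v|/16$, then $X$ hits at most $2^J$ children of $v$.*

*Proof.* Give every non-root node $v$ an independent uniform function $\chi_v:[\nu]\to\{0,1\}$. If the path from the root to $v$ visits $v_1,\dots,v_j=v$, set
$$G_v=\{(u,\beta)\in G:\beta_l=\chi_{v_l}(u)\text{ for all }l\le j\}.$$
Part 1 is immediate.

Take two distinct leaves whose last common ancestor has depth $j$. The size of the intersection of their sets is binomial with mean $\nu2^{j-J}\ge2^J$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-2^J/3}$. There are fewer than $8^{2J^2}$ pairs, and $8^{2J^2}e^{-2^J/3}<1$ for $J\ge11$. Fix an outcome in which no intersection exceeds twice its mean.

Let $v$ have depth $j$, and suppose $X$ hits $t$ of its children. Choose one witnessing leaf for each. Let $N(e)$ count the chosen leaves whose sets contain $e\in G$. By Cauchy–Schwarz,
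$$\frac{t^2\nu^2}{4}\le\Big(\sum_{e\in X}N(e)\Big)^2\le|X|\sum_eN(e)^2\le\frac{\nu2^{J-j}}{16}\big(t\nu+2t^2\nu2^{j-J}\big).$$
The right side equals $t\nu^22^{J-j}/16+t^2\nu^2/8$, so $t\le2^J$. $\blacksquare$

**Lemma 4.** *Let $\mathcal P$ be a nonempty family of subsets of $[n]$ that is closed under taking subsets. One can associate with it a multiset of $(2n)^n$ members of $\mathcal P$ so that:*

1. *if $[n]\in\mathcal P$, then $[n]$ occurs exactly once;*
2. *for $Q\subseteq X\subseteq[n]$, the number of members $P$ with $P\cap X=Q$ depends on $\mathcal P$ only through $\{Y\in\mathcal P:Y\subseteq X\}$.*

*Proof.* Give $P$ the integer multiplicity
$$\mu(P)=\sum_{Y\in\mathcal P,\ Y\supseteq P}(-1)^{|Y\setminus P|}(2n)^{n-|Y|}.$$
If $P\notin\mathcal P$, the sum is empty. If $P\in\mathcal P$, the term $Y=P$ dominates:
$$\mu(P)\ge(2n)^{n-|P|}\Big(2-\big(1+\tfrac1{2n}\big)^n\Big)>0 .$$
Möbius inversion gives $\sum_{P\supseteq Y}\mu(P)=(2n)^{n-|Y|}\,\mathbf 1[Y\in\mathcal P]$. Taking $Y=\emptyset$ gives the size of the multiset, and taking $Y=[n]$ gives part 1. By inclusion–exclusion, the count in part 2 is
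$$\sum_{Y\in\mathcal P,\ Q\subseteq Y\subseteq X}(-1)^{|Y\setminus Q|}(2n)^{n-|Y|}.\qquad\blacksquare$$

### A.2 The Hard Distribution

**Voters, rows, and plans.** Let $V=[2^J]\times G$, so $n=16^J$. The first coordinate of a voter is her *block*. For $P\subseteq V$, write $P_b=\{e:(b,e)\in P\}$. For each *level* $j\in\{0,\dots,J-1\}$, fix a partition of the blocks into $2^j$ *groups* of $2^{J-j}$ blocks each.

A level-$j$ *row* consists of a level-$j$ group $U$ and a depth-$j$ node $v_b$ for each $b\in U$. It contains the $n/4^j$ voters in $\bigcup_{b\in U}\{b\}\times G_{v_b}$. A *plan* $Z=(Z_0,\dots,Z_{J-1})$ consists of one row at each level. Define
$$t_i(Z)=\sum_{j:\,i\in Z_j}2^j<2^J .$$
The sum $\sum_it_i(Z)$ is the same integer for every plan, namely $T_0=\sum_{j<J}n/2^j<2n$.

**The hidden world.** Choose a leaf $\omega_b$ for each block $b$ and a group $U_j$ for each level $j$, all uniformly and independently. We call these choices the *world*. Let $\omega_b^j$ be the depth-$j$ ancestor of $\omega_b$. We use the following terms.

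- A level-$j$ row is *genuine* if $v_b=\omega_b^j$ for all blocks $b$ in its group.
- The *true plan* $Z^*$ consists of the genuine rows with groups $U_0,\dots,U_{J-1}$.
- Level $j$ is *sound* for a plan $Z$ if $Z_j$ is genuine and $Z_l=Z_l^*$ for all $l<j$. The sound levels form an initial segment containing level $0$.
- A set $P\subseteq V$ *spoils* a genuine level-$j$ row if $P_b$ hits $\omega_b^{j+1}$ for at least half of the blocks $b$ in the row's group.

Every $P\subseteq V$ is *allowed* for $Z^*$. For $Z\ne Z^*$, the set $P$ is *allowed* if there is a sound level $j$ such that $P$ does not spoil $Z_j$. For each plan, the allowed sets include $\emptyset$ and are closed under taking subsets.

**Contenders.** For each plan $Z$, create $(2n)^n$ alternatives, called *contenders*. The plan of a contender is public. Apply Lemma 4 to the sets allowed for $Z$, and assign the resulting multiset to these contenders by a uniformly random bijection. The bijections for different plans are independent. The set assigned to a contender is its *pattern*. Exactly one contender has plan $Z^*$ and pattern $V$; call it $w$.

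Let $H=9\cdot2^J$. A contender $a$ with plan $Z$ and pattern $P$ has
$$\operatorname{tier}_i(a)=\begin{cases}t_i(Z)&\text{if }i\in P,\\ H&\text{if }i\notin P.\end{cases}$$

**Rankings.** Let $k$ be the number of contenders and $M=2nk$. All other alternatives are *fillers*. Reserve a separate set of $M$ fillers for each pair $(i,t)$ with $i\in V$ and $t\in\{0,\dots,H\}$.

Positions $tM+1,\dots,(t+1)M$ of voter $i$ hold the contenders of tier $t$, followed by fillers reserved for $(i,t)$. All remaining fillers come after position $(H+1)M$. A fixed public order of $A$ resolves every choice left open.

There are enough alternatives for this construction. The binary logarithm of the number of plans is at most $J(J+3J^22^J)\le n$, so $k\le(4n)^n$. The number of alternatives needed is
$$k+n(H+1)M\le(4n)^{n+3}\le2^{32^J}\le m .$$

### A.3 The Offline Certificate

**Lemma 5.** *In every instance of the distribution, $w$ is the unique Borda winner and $\mathrm{OPT}\le13nM$.*

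*Proof.* Let $O=\bigcup_b\{b\}\times G_{\omega_b}$, which has $n/2^J$ voters. Put $d_i=H$ for $i\in O$, and $d_i=t_i(Z^*)+1$ otherwise. Then $d_i\ge t_i(Z^*)+1$ for every $i$, and $\sum_id_i\le12n$. We claim that every contender $a\ne w$ satisfies
$$\sum_i\min\{\operatorname{tier}_i(a),d_i\}\ge T_0+1. \tag{1}$$

Let $a$ have plan $Z$ and pattern $P$. If $Z=Z^*$, then $P\ne V$. Term $i$ is at least $t_i(Z^*)$, and it is larger when $i\notin P$. So (1) holds.

If $Z\ne Z^*$, take a sound level $j$ such that $P$ does not spoil $Z_j$. In more than half of the $2^{J-j}$ blocks of this row, $P_b$ contains less than half of $G_{\omega_b}$. Hence $|O\setminus P|\ge2^{J-j}\nu/4$.

Since $Z$ and $Z^*$ agree below level $j$, term $i$ of (1) is at least $\sum_{l<j:\,i\in Z_l^*}2^l$. For $i\in O\setminus P$, the term equals $H$, which exceeds this bound by at least $8\cdot2^J$. The left side of (1) is therefore at least
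$$\sum_{l<j}\frac n{2^l}+8\cdot2^J\cdot\frac{2^{J-j}\nu}{4}=\sum_{l<j}\frac n{2^l}+\frac{2n}{2^j}=2n\ge T_0+1 .$$

Now query each voter $i$ to depth $(d_i+1)M$, at total cost at most $13nM$. Every voter reveals $w$, whose rank sum is at most $T_0M+nk<(T_0+1)M$. By (1), every other contender has rank sum at least $(T_0+1)M$ in every consistent instance. A filler is revealed by at most one voter. Its rank sum is therefore at least $(T_0-2^J+2(n-1))M\ge(T_0+1)M$ in every consistent instance. $\blacksquare$

### A.4 The Cost of an Online Algorithm

**Reduction to an oracle.** An *oracle algorithm* maintains $x\in\{0,\dots,H\}^V$. It starts at $0$ and increments one coordinate at a time. Define
$$X(Z,x)=\{i:t_i(Z)\le x_i\}.$$
At every state, the oracle reports, for each plan $Z$, which subsets of $X(Z,x)$ are allowed for $Z$. In the end, the algorithm names an alternative.

A randomized oracle algorithm can simulate any next-best algorithm on our distribution. When the simulated algorithm has made $d$ queries to voter $i$, we keep $x_i=\min\{H,\lfloor d/M\rfloor\}$. For each contender with plan $Z$ and pattern $P$, we maintain its *trace* $P\cap X(Z,x)$. The traces determine the first $(x_i+1)M$ positions of voter $i$, and her whole ranking if $x_i=H$. So they suffice to answer the next query.

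The traces can be sampled as they are needed. By Lemma 4, the oracle's answer determines how many contenders of each plan have each trace. Patterns were assigned by uniform bijections. Hence, given the world and the old traces, the new traces are uniform among the assignments that extend the old ones and have these counts. The simulator samples from this distribution.

The simulation preserves the joint distribution of the world, the queries, and the output. Since $w$ has plan $Z^*$, an algorithm as in Theorem 1 yields an oracle algorithm with two properties:

- with probability at least $2/3$, it names a contender with plan $Z^*$;
- the number of simulated queries is at least $M|x|$ for the final $x$.

We let it halt with an arbitrary output if it ever receives answers consistent with no world.

**Lemma 6.** *Let $N_j$ be the number of voters with $x_i\ge2^j$ when this oracle algorithm stops. For $3\le j\le J-1$,*
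$$\Pr\big[N_j>n/2^{j+8}\big]\ge1/4 .$$

*Proof.* Condition on the algorithm's coins, all nodes $\omega_b^j$, and the groups $U_0,\dots,U_{j-1}$. The children $\omega_b^{j+1}$ and the group $U_j$ remain uniform and independent.

Call a plan *live* if level $j$ is sound for it. The conditioning determines which plans are live. It also determines which sets spoil each genuine row of level below $j$. It therefore determines the allowed sets of every plan that is not live. For a live plan $Z$ with level-$j$ group $U$, the definitions give:

- **(a)** if $U\ne U_j$, then $P$ is disallowed exactly when it spoils all of $Z_0,\dots,Z_j$;
- **(b)** if $U=U_j$, then every $P$ that does not spoil $Z_j$ is allowed.

At state $x$, let
$$Y_b=\{e\in G_{\omega_b^j}:x_{(b,e)}\ge2^j\}.$$
Call block $b$ *open* if $|Y_b|>|G_{\omega_b^j}|/16$.

*The auxiliary run.* We run the algorithm against a modified oracle. For plans that are not live, it answers truthfully. For a live plan $Z$ with level-$j$ group $U$, it disallows $P\subseteq X(Z,x)$ exactly when both of the following hold:

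- $P$ spoils $Z_0,\dots,Z_{j-1}$;
- at least half of the blocks $b\in U$ are open and have $P_b$ hitting $\omega_b^{j+1}$.

We cut off this run just before the number of voters with $x_i\ge2^j$ would exceed $n/2^{j+8}$. The run does not depend on $U_j$. It does not depend on $\omega_b^{j+1}$ until block $b$ is open. We bound the probabilities of three events in this run.

*Event $E_1$: at some time, a block $b$ is not open but $Y_b$ hits $\omega_b^{j+1}$.* Fix $b$. The last value of $Y_b$ while $b$ is not open is independent of $\omega_b^{j+1}$, and it contains all earlier values. By Lemma 3, it hits $\omega_b^{j+1}$ with probability at most $2^J/8^J$. A union bound over blocks gives $\Pr[E_1]\le2^{-J}$.

*Event $E_2$: at the end, at least half of the blocks of $U_j$ are open.* An open block has more than $8^J/2^{j+4}$ voters with $x_i\ge2^j$. By the cutoff, at most $1/16$ of all blocks are open. So at most $1/8$ of the groups have half their blocks open, and $\Pr[E_2]\le1/8$.

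*Event $E_3$: the run names a contender whose plan has level-$j$ group $U_j$.* This has probability at most $2^{-j}\le1/8$.

*Comparison with the true run.* Suppose none of these events occurs. We check that every answer in the auxiliary run is truthful. Let $Z$ be live with level-$j$ group $U$, and let $P\subseteq X(Z,x)$. Every voter $i\in Z_j$ has $t_i(Z)\ge2^j$, so $P_b\cap G_{\omega_b^j}\subseteq Y_b$ for all $b\in U$.

If $P_b$ hits $\omega_b^{j+1}$ for such a block, then so does $Y_b$, and $b$ is open because $E_1$ fails. The second condition of the modified oracle is thus equivalent to $P$ spoiling $Z_j$. If $U\ne U_j$, the answer is truthful by (a). If $U=U_j$, the second condition fails because $E_2$ fails, and the answer is truthful by (b).

The true run therefore agrees with the auxiliary run until the latter stops. If the auxiliary run was cut off, then $N_j>n/2^{j+8}$ in the true run. Otherwise the true run does not name a contender with plan $Z^*$, because $E_3$ fails. Removing the conditioning gives
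$$\Pr\big[N_j>n/2^{j+8}\big]\ge1-\tfrac38-\tfrac13>\tfrac14 .\qquad\blacksquare$$

*Proof of Theorem 1.* Every coordinate satisfies $x_i\ge\sum_{j\ge1:\,2^j\le x_i}2^{j-1}$. By Lemma 6,
$$\mathbb E|x|\ge\sum_{j=3}^{J-1}2^{j-1}\,\mathbb E[N_j]\ge\frac{(J-3)n}{2^{11}} .$$
On some instance of the distribution, the original algorithm thus makes at least $(J-3)nM/2^{11}$ queries in expectation. By Lemma 5, its ratio on that instance is at least $(J-3)/(13\cdot2^{11})=\Omega(\log\log m)$. $\blacksquare$

## B Full Analysis of ScreenAndSweep

Fix an instance and a guess $B\ge|x^*|$. Until the last step of the proof, we analyze Trial$(B)$ without the cutoff on $|x|$. A trial has $2\ell$ scales, and hence at most $134\ell^3$ rounds. In every round, $r_a\ge\rho$ for all $a$. An integral over a set of pairs $(i,t)$ means a sum over $i$ of integrals in $t$.

### B.1 The Screen

Consider one round, conditioned on its past. Let $K_i$ be the value of $K$ when the screen reaches voter $i$. Let $\zeta_i\ge x_i^0$ be the point where $x_i$ would stop if voter $i$ were selected. The vector $\zeta$ is used only in the analysis.

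**Lemma 7.** *The screen costs at most $48qB$. With probability at least $1-2me^{-3\ell}$, it is* good, *meaning that all of the following hold:*

1. *$|\zeta-x^0|\le112B$.*
2. *Every $a$ deleted by the screen has $F_a(\zeta)\ge F_a(x^0)+2r_a$.*
3. *Every set $S$ of alternatives that survive the screen satisfies $\int_{W_S}u_S\le14$, where*
$$W_S=\{(i,t):x_i^0\le t<\delta,\ u_S(i,t)\ge\tau\}.$$

*Proof.* Let $\xi_i$ indicate that voter $i$ is selected. Put
$$c_{ia}=\int_{x_i^0}^{\zeta_i}\mathbf 1[a\in K_i\cap S_i(t)]\,dt\in[0,\delta],\qquad C_a=\sum_ic_{ia},\qquad \widehat C_a=\sum_i\xi_ic_{ia}.$$
Up to the deletion of $a$, its gain is the running sum of the terms $\xi_ic_{ia}$. After its deletion, these terms are zero. Hence $\widehat C_a\le5qr_a+\delta\le6qr_a$. By the stopping rule,
$$\tau(\zeta_i-x_i^0)\le\int_{x_i^0}^{\zeta_i}u_{K_i}(i,t)\,dt=\sum_a\frac{y_a}{r_a}c_{ia}. \tag{2}$$
Summing (2) over the selected voters bounds the cost by $6q/\tau=48qB$.

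The number $c_{ia}$ is determined before $\xi_i$ is drawn. For $\beta\in[0,1]$, we have $\mathbb E e^{\xi_i\beta}\le e^{2q\beta}$ and $\mathbb E e^{-\xi_i\beta}\le e^{-q\beta/2}$. Conditioning on one coin at a time shows that
$$\exp\big((\widehat C_a-2qC_a)/\delta\big)\qquad\text{and}\qquad\exp\big((qC_a/2-\widehat C_a)/\delta\big)$$
both have expectation at most $1$. Note that $q\rho/\delta=3\ell$. By Markov's inequality and a union bound, with probability at least $1-2me^{-3\ell}$ every $a$ satisfies
$$\widehat C_a\le2qC_a+q\rho\qquad\text{and}\qquad qC_a\le2\widehat C_a+2q\rho. \tag{3}$$

Assume (3). Its second inequality gives $C_a\le14r_a$, so the right sides of (2) sum to at most $14$. This proves part 1.

A deleted alternative has $\widehat C_a\ge5qr_a$, so the first inequality of (3) gives $C_a\ge2r_a$. Since $F_a(\zeta)-F_a(x^0)\ge C_a$, part 2 follows.

For part 3, we have $S\subseteq K_i$, and so $u_S(i,t)\le u_{K_i}(i,t)$. The latter is nonincreasing in $t$. Hence every $(i,t)\in W_S$ has $t<\zeta_i$. Summing the integrals in (2) gives the claim. $\blacksquare$

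Since $m\le2^{\ell-6}$ and $\ell\ge8$, the probability that some screen of the trial is not good is at most $268\ell^3me^{-3\ell}<1/8$. From now on, we consider the *stopped trial*, which halts immediately after the first screen that is not good.

### B.2 Credits and the Gap

Let $z$ be the coordinatewise maximum of the current $x$ and all vectors $\zeta$ so far. Define the *gap*
$$g=T+\rho\ln\sum_ae^{-h_a/\rho}.$$

**Lemma 8.** *Throughout the stopped trial, $F_a(x)+F_a(z)\ge2h_a$ for all $a$, and $g\ge T-\min_ah_a\ge0$. The gap never increases. Every round that reaches step 5 lowers it by at least $\rho/3$.*

*Proof.* The vectors $x$ and $z$ only grow, and $z\ge x$. So step 1 preserves the first inequality. Suppose $a$ receives credit in step 5. If the greedy part deleted $a$, then $F_a(x)$ has grown by at least $2\rho$ in this round, which pays for the credit. If the screen deleted $a$, then Lemma 7 gives
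$$F_a(x)+F_a(z)\ge2F_a(x^0)+2r_a=2(h_a+\rho),$$
where $h_a$ is the old credit. The first inequality is thus invariant. It implies $h_a\le R(a)$, and so $\min_ah_a\le T$. The bound $g\ge T-\min_ah_a$ follows by keeping only the largest term of the sum.

Raising a credit lowers $g$. Lowering $\rho$ cannot raise $g$, because $g-T$ is the logarithm of the $(1/\rho)$-norm of the vector $(e^{-h_a})_a$. In step 5, alternatives of total weight at least $1/2$ receive credit $\rho$. This multiplies $\sum_ae^{-h_a/\rho}$ by at most $(1+e^{-1})/2<e^{-1/3}$. $\blacksquare$

### B.3 Charging the Greedy Steps

Define
$$\Psi(x)=\sum_i\min\{x_i,x_i^*\},\qquad \psi(t)=\sum_{i:\ t<66\ell^6x_i^*}\min\{x_i^*/t,1\}\quad(t>0).$$
The potential $\Psi$ never decreases during a trial, and it stays in $[0,B]$. The function $\psi$ is nonincreasing, and
$$\int_0^\infty\psi(t)\,dt=|x^*|\big(1+\ln(66\ell^6)\big). \tag{4}$$

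**Lemma 9.** *Consider a round with a good screen. Let $g$ be the gap after step 1, and let $c$ be the greedy cost. Condition on the history through step 3.*

1. *If the round stalls, then $g\le11\ell^2\rho$.*
2. *The expected cost of the sweep is at most $7c$.*
3. *Suppose the round does not stall and $2\ell\rho\le g\le22\ell^2\rho$. Then either $c\le32\rho\,\psi(g)$, or $\Psi$ increases during the round by at least $c/16$ in expectation.*

*Proof.* A round with $c=0$ does not stall, and the claims are then trivial. So assume $c>0$. Let $x'$ and $K'$ be the values of $x$ and $K$ at the start of the last greedy step. Then $y(K')>1/2$. Put
$$\theta=\max_iy(K'\cap S_i(x_i')).$$
The quantity maximized in a greedy step never increases from one step to the next. So each unit of greedy cost adds at least $\theta$ to the $y$-weighted gain of the current members of $K$. Each alternative gains at most $2\rho$ in these steps before its deletion. Therefore
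$$c\,\theta\le2\rho. \tag{5}$$

Call $(i,t)\in W_{K'}$ *swept* if $u_{K'}(i,t)\ge2\alpha/c$. This happens with probability $\min\{1,c\,u_{K'}(i,t)/2\}$. The sweep costs at most the measure of the swept pairs, and every swept pair has $t<x_i$ afterwards. Part 2 now follows from part 3 of Lemma 7.

For parts 1 and 3, we may assume $g\ge2\ell\rho$. Let
$$L=\{a\in K':y_a\ge1/(8m)\},$$
so $y(L)\ge3/8$. Since $y_a=e^{(T-g-h_a)/\rho}$, every $a\in L$ has $T-h_a\ge g-\rho\ln(8m)$. Let
$$e_{ia}=\int_{x_i'}^{\max\{x_i',x_i^*\}}\mathbf 1[a\in S_i(t)]\,dt\ \le\ x_i^*\,\mathbf 1[a\in S_i(x_i')]$$
be the coverage that $x^*$ still offers to $a$ at voter $i$. The vector $x^*$ is complete, and members of $K'$ have gain below $2\rho$ at $x'$. So every $a\in L$ satisfies
$$\sum_ie_{ia}\ge T-F_a(x^0)-2\rho=(T-h_a)+r_a-3\rho\ge\frac g2+r_a. \tag{6}$$
The last inequality uses $\ln(8m)+3\le\ell$.

*Part 1.* A stalled round has $c=B/\ell^2$. By (5) and (6),
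$$\frac{3g}{16}\le\sum_{a\in L}y_a\sum_ie_{ia}\le\theta B\le2\ell^2\rho .$$
Hence $g\le11\ell^2\rho$.

*Part 3.* Let $D=\{i:x_i^*>\delta\}$ and $L_1=\{a\in L:\sum_{i\in D}e_{ia}\ge g/2\}$.

Suppose first that $y(L_1)\ge1/8$. Each $a\in L_1$ also satisfies $\sum_{i\in D}\min\{e_{ia},g\}\ge g/2$. Therefore
$$\frac g{16}\le\sum_{a\in L_1}y_a\sum_{i\in D}\min\{e_{ia},g\}\le\theta\sum_{i\in D}\min\{x_i^*,g\}\le\theta\,g\,\psi(g).$$
The last inequality holds because $i\in D$ implies $66\ell^6x_i^*>22\ell^2\rho\ge g$. With (5), this gives $c\le32\rho\,\psi(g)$.

Otherwise $y(L\setminus L_1)\ge1/4$. By (6), each $a\in L\setminus L_1$ has $\sum_{i\notin D}e_{ia}\ge r_a$. The set
$$W^*=\{(i,t):i\notin D,\ x_i'\le t<x_i^*\}$$
thus satisfies $\int_{W^*}u_{K'}\ge1/4$. Its pairs with $u_{K'}<\tau$ contribute at most $\tau B=1/8$, and all its other pairs lie in $W_{K'}$.

On $W^*$ we have $u_{K'}\le\theta/\rho\le2/c$. So a pair in $W^*\cap W_{K'}$ is swept with probability exactly $c\,u_{K'}/2$. The swept pairs of $W^*$ therefore have expected measure at least $c/16$. Between state $x'$ and the end of the round, $\Psi$ increases by at least their measure. $\blacksquare$

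### B.4 Total Cost

*Proof of Theorem 2.* Every trial terminates. The algorithm stops only in a complete state or after reading the whole profile. By Lemma 1, it always certifies the winner set. We now bound the expected cost of the stopped trial.

**Number of rounds.** We claim that $g\le22\ell^2\rho$ throughout scale $\rho$. The first scale starts with $g=T+\rho\ln m\le(2+\ln m)\rho$. Each later scale follows a stall at scale $2\rho$, so part 1 of Lemma 9 applies.

By Lemma 8, at most $66\ell^2$ rounds of a scale reach step 5. So the limit on rounds never causes the stopped trial to be abandoned.

**Screens.** By Lemma 7, the screens cost at most $134\ell^3\cdot48qB=O(B)$ in total.

**Greedy steps and sweeps.** We split the rounds that reach step 3 into three classes.

- *Rounds that stall or have $g<2\ell\rho$.* By Lemma 8, a scale has at most $6\ell+1$ of these. Their total greedy cost is at most $2\ell(6\ell+1)B/\ell^2\le14B$.
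- *Other rounds with $c\le32\rho\,\psi(g)$.* Since $\psi$ is nonincreasing, such a round has $c\le96\int_{g-\rho/3}^g\psi$. By Lemma 8, these intervals have disjoint interiors and lie in $[0,\infty)$. By (4), the total is $O(B\ln\ell)$.
- *All remaining rounds.* By part 3 of Lemma 9, $c$ is at most $16$ times the conditional expected increase of $\Psi$ in the round. The class of a round is determined by the history through step 3. So the expected total is at most $16B$.

By part 2 of Lemma 9, the sweeps add at most seven times the expected greedy cost.

**Finishing.** Suppose all screens are good. The last scale ends with a stall, so at that point
$$g\le11\ell^2B/4^\ell\le B/m .$$
By Lemma 8, $\Lambda=\min_ah_a$ lies in $[T-B/m,T]$, and $F_a(x)+F_a(z)\ge2\Lambda$ for all $a$. By Lemma 7,
$$|z-x|\le134\ell^3\cdot112B\le\Gamma B .$$
Lemma 2 shows that Finish reaches a complete state at cost $O(B\ln\ell)$.

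**Guessing $B$.** We have shown that the stopped trial has expected cost at most $C_0B\ln\ell$ for an absolute constant $C_0\ge1$. Set $C=8C_0$. By Markov's inequality, its cost exceeds $CB\ln\ell$ with probability at most $1/8$. Some screen fails to be good with probability at most $1/8$. So an actual trial with $B\ge|x^*|$ succeeds with probability at least $3/4$.

Every guess $B$ costs at most $CB\ln\ell$ queries, including a guess $B\ge nm$ at which the whole profile is read. Let $B^*$ be the least power of two with $B^*\ge|x^*|$. The expected number of queries is at most
$$C\ln\ell\,\Big(B^*+\sum_{k\ge0}4^{-k}\,2^kB^*\Big)=3CB^*\ln\ell .$$
By Lemma 1, $B^*\le8\kappa\,\mathrm{OPT}$. Since $\ln\ell=O(\log\log m)$, the theorem follows. $\blacksquare$
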